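# WHEN LEARNING SLOWS RECOVERY: THE PRICE OF FADING MISTAKE INFLUENCE IN BERNOULLI LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns from its context also learns from the mistakes it leaves there. We determine how much learning must be given up for their influence to fade at a prescribed polynomial rate. We study binary-action policies that see earlier actions but not who produced them. Learning is measured by expected log-loss regret on $n$ independent Bernoulli demonstrations with an unknown parameter in $[a,b]$, where $0<a<b<1$. When the policy continues on its own, a mistake may change the mistake probability $u$ steps later by at most $O(u^{-\gamma})$, uniformly in when it was made. For $0<\gamma<1/2$, the optimal regret is

$$\frac12\log n+\frac{\log(1+b-a)}{\log(1/(2\gamma))}\,\log\log n+O(\log\log\log n),$$

so fading is free to first order. At $\gamma=1/2$, the optimal regret is $\Theta(\log n)$, and the leading constant $1/2$ is unattainable. For $1/2<\gamma<1$, it is $\Theta(n^{2\gamma-1})$. With noiseless demonstrations, it is $\Theta(n^\gamma)$ for every $0<\gamma<1$. The lower bounds assume fading only in mean square over demonstrations, while the matching policies fade on every history.

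## 1 INTRODUCTION

Language models can infer a rule from examples placed in their context [16]. In an agent, that context also holds the model's own actions, which it may take as further evidence for the rule [13]. A recent theory of mistake influence [1] measures the consequence by comparing a continuation that keeps a mistake with one that corrects it. It splits the difference into a direct effect of the mistake and a trail effect passed through later actions. It shows that general agents have no uniform recovery time, and it proves polynomial fading in a logistic model with weak feedback.

One would like to extend such a fading guarantee to agents that learn. The logistic model does not learn: on Bernoulli($\theta$) examples, its prediction tends to $(1+e^{-\beta(2\theta-1)})^{-1}$. In its fading regime $\beta\le2$, this equals $\theta$ only when $\theta=1/2$. Laplace's rule of succession has the opposite problem. It learns at the optimal rate, but the influence of each mistake stays constant forever. We therefore ask:

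*How quickly can the influence of a mistake fade in an agent that learns from its context, and how much learning does each rate cost?*

We evaluate one policy in two ways. Its *regret* is measured on demonstrations supplied from outside. Its *influence* is measured when it generates the continuation itself. We place no restriction on its memory or computation.

The analysis has three steps. We first bound the regret of every policy whose influence decays as $u^{-\gamma}$ in the lag $u$. We then construct matching policies. These place a faint mark in occasional blocks of output and use it to decide whether to keep what they have learned. Finally, we show that the answer changes when the demonstrations contain no noise.

**Contributions.** For binary actions and Bernoulli demonstrations, we determine the order of the optimal regret for every fading exponent $0<\gamma<1$. On a parameter interval inside $(0,1)$, exponent $1/2$ is the largest compatible with regret $n^{o(1)}$, and it is attained with logarithmic regret. Below $1/2$, we find the exact second-order cost. For $\gamma\ne1/2$, our policies make the direct and trail effects fade separately.

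### 1.1 Related Works

**Mistake influence and self-generated evidence.** We use the total, direct, and trail effects defined in [1]. That work gives sufficient conditions for fading but imposes no learning requirement. Ortega et al. [13] explain how sequence models confuse their actions with evidence, and they propose treating actions as interventions. This requires knowing which entries are the agent's own. Falck et al. [5] use the martingale property of Bayesian prediction to test language models. The same property prevents influence from fading under a nondegenerate mixture of i.i.d. laws.

**Universal prediction and stability.** Without a fading requirement, the optimal Bernoulli regret is $\frac12\log n+O(1)$ [8, 3]. Predictors for changing sources discard old data [15], and bounded context can obstruct low adversarial regret [12]. Algorithmic stability limits the effect of replacing one example while the others stay fixed [2, 9], which corresponds to direct influence. These results do not control the trail effect. We know of no earlier regret bounds under a constraint on total influence.

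**Information inequalities and watermarks.** Lemma A.1 follows Marton's transportation argument [10]; see also [7]. Our lower bound for $\gamma>1/2$ is a short consequence of it. The lower bound for $\gamma\le1/2$ combines it with the redundancy–capacity argument [11] across many time scales. The number $1+b-a$ is the Shtarkov sum [14] for a single observation. Our constructions borrow the idea of a statistical watermark [6], and the one for $\gamma=1/2$ uses a form of bold play [4].

## 2 THEORY

### 2.1 INFLUENCE, FADING, AND REGRET

A *policy* assigns to each finite binary history $h$ a probability $q(h)\in(0,1)$ that the next action is $1$. Running it on its own outputs gives a law $Q$ for $Y_1,Y_2,\dots$. Call action $1$ the target mistake. For $s<t$ and $h\in\{0,1\}^{s-1}$, the total, direct, and trail effects of [1] are

$$\begin{aligned}
\Delta_{s,t}(h)&=\mathbb E_Q[Y_t\mid h1]-\mathbb E_Q[Y_t\mid h0],\\
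D_{s,t}(h)&=\mathbb E_Q\big[q(h1Y_{s+1}\cdots Y_{t-1})-q(h0Y_{s+1}\cdots Y_{t-1})\,\big|\,h1\big],\\
M_{s,t}(h)&=\Delta_{s,t}(h)-D_{s,t}(h).
\end{aligned}\tag{2.1}$$

Let $P_\theta^n$ be the law of $n$ independent Bernoulli($\theta$) demonstrations, and let $Q^n$ be the law of the first $n$ outputs. For $\Theta\subseteq[0,1]$, the *regret* is

$$R_n=\sup_{\theta\in\Theta}\mathrm{KL}(P_\theta^n\,\|\,Q^n).\tag{2.2}$$

This is the largest expected excess log loss over a predictor that knows $\theta$.

**Definition 2.1 (Uniform fading).** Let $0<\gamma<1$. A policy is *$\gamma$-fading on demonstrations* if, for some $A<\infty$,

$$\Big(\mathbb E_{h\sim P_\theta^{s-1}}\,\Delta_{s,t}(h)^2\Big)^{1/2}\le A(t-s)^{-\gamma}\qquad(s<t,\ \theta\in\Theta).\tag{2.3}$$

It is *$\gamma$-fading on every history* if $|\Delta_{s,t}(h)|\le A(t-s)^{-\gamma}$ for all $s<t$ and all $h$.

The second condition implies the first. It gives a uniform recovery time, since any mistake's influence is at most $\delta$ after $(A/\delta)^{1/\gamma}$ steps.

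Laplace's rule predicts $(S+1)/(k+2)$ after seeing $S$ ones among $k$ actions. Its predictions form a martingale under its own law, so

$$\Delta_{s,t}=\frac1{s+2},\qquad D_{s,t}=\frac1{t+1}.$$

Its direct effect vanishes, and the whole influence passes into the trail. Restarting the rule at powers of two does not give uniform fading. The first action after a restart has influence $1/3$ until the next restart.

### 2.2 WHAT FADING COSTS

Fix $\Theta=[a,b]$ with $0<a<b<1$. For $\gamma<1/2$, write

$$\kappa=\frac{\log(1+b-a)}{\log(1/(2\gamma))}.$$

**Theorem 2.2 (Regret forced by fading).** *Every policy that is $\gamma$-fading on demonstrations satisfies the following bounds for all large $n$. The constants, including $c>0$, depend only on $a,b,\gamma,A$.*

*(i) If $0<\gamma<1/2$, then $R_n\ge\frac12\log n+\kappa\log\log n-O(\log\log\log n)$.*

*(ii) If $\gamma=1/2$, then $R_n\ge(\frac12+c)\log n$.*

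*(iii) If $1/2<\gamma<1$, then $R_n\ge cn^{2\gamma-1}$.*

*Proof sketch.* The first $\ell$ actions have total squared influence of order at most $\ell T^{-2\gamma}$ on the average of the next $T$. Once $T$ is well above $\ell^{1/(2\gamma)}$, a policy with small regret must forecast nearly the same average $m$ after demonstrations from $a$ as after demonstrations from $b$.

By Markov's inequality, it gives probability at most about $m/b$ to an average near $b$, and about $(1-m)/(1-a)$ to an average near $a$. One of these is at most $1/(1+b-a)$. For $\gamma<1/2$, this loss recurs on about $\log\log n/\log(1/(2\gamma))$ scales, and it adds to the usual cost of learning $\theta$. Appendix B gives the full proof. □

The theorem also limits what source correction can achieve. Suppose $1/2<\gamma<1$ and $R_n=o(n^{2\gamma-1})$. If the direct effect satisfies a bound of the form (2.3), then the trail effect satisfies no such bound.

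### 2.3 WHEN A LEARNER CAN FADE

**Theorem 2.3 (Matching policies).** *Let $\Theta=[a,b]$ with $0<a<b<1$. For each $0<\gamma<1$, there is a policy that is $\gamma$-fading on every history and has the following regret.*

*(i) If $\gamma<1/2$, then $R_n\le\frac12\log n+\kappa\log\log n+O(1)$.*

*(ii) If $\gamma=1/2$, then $R_n=O(\log n)$.*

*(iii) If $\gamma>1/2$, then $R_n=O(n^{2\gamma-1})$.*

*In cases (i) and (iii), the policy also satisfies $|D_{s,t}(h)|+|M_{s,t}(h)|=O(t^{-\gamma})$, uniformly in $s<t$ and $h$.*

*Construction.* We outline case (i). The policy follows Laplace's rule and occasionally pauses for a test block. With probability $\rho\approx1/(1+b-a)$, it fills the block using its current estimate $x$. Otherwise it adds a faint alternating bias. It then examines the block through a Lipschitz statistic.

If the bias is absent, the policy keeps $x$. If the bias is present, it moves to a value $x^*$ with

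$$\rho x+(1-\rho)x^*=m,$$

where $m$ is a fixed constant. Under self-generation, the expected later action is therefore almost independent of everything before the test. Demonstrations almost never show the bias, so on them the policy keeps its estimate and pays about $\log(1/\rho)$.

A test near time $k$ spreads its decision over nearly $k$ actions, each with influence $k^{-1/2+o(1)}$. The next test is not needed until time $k^{1/(2\gamma)-o(1)}$. Appendix C proves (i) and (iii). Appendix D proves (ii) using an adaptive test. □

### 2.4 NOISELESS DEMONSTRATIONS

The test hides its mark in the randomness of the demonstrations. Without that randomness, every polynomial fading rate has a polynomial cost.

**Theorem 2.4 (Noiseless regret).** *Let $\Theta=\{0,1\}$ and $0<\gamma<1$. Every policy that is $\gamma$-fading on demonstrations has $R_n=\Omega(n^\gamma)$. Some policy has $R_n=O(n^\gamma)$ and $|D_{s,t}(h)|+|M_{s,t}(h)|=O(t^{-\gamma})$, uniformly in $s<t$ and $h$.*

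Appendix E gives the proof. Without fading, this class can be learned with bounded regret. With fading, it is harder than any interval inside $(0,1)$, at every exponent $0<\gamma<1$.

## 3 DISCUSSION AND LIMITATIONS

Uniform polynomial fading guarantees extend to Bernoulli learners with logarithmic regret on an interior interval up to exponent $1/2$, and no further. The obstruction relies on the policy seeing only the actions. An agent that is told which entries are its own can ignore them.

As in [1], influence is a difference of mistake probabilities at one later time. For $\gamma\le1/2$, our policies make it small by balancing runs that keep their estimate against runs that move the other way. We do not claim that individual runs become accurate or that the joint laws of the two continuations merge.

We have not determined the third-order term for $\gamma<1/2$. At $\gamma=1/2$, we have not determined the best leading constant for a given $A$, and our construction controls only total influence. The results are asymptotic, and we report no experiments on language models.

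## REFERENCES

[1] Anonymous. When source correction is not enough: A theory of mistake influence in agents. Under review at ICLR 2027.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

[3] B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *Journal of Statistical Planning and Inference*, 41, 1994.

[4] L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[5] F. Falck, Z. Wang, and C. Holmes. Is in-context learning in large language models Bayesian? A martingale perspective. In *ICML*, 2024.

[6] J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein. A watermark for large language models. In *ICML*, 2023.

[7] L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability*, 36, 2008.

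[8] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27, 1981.

[9] Y. Li, M. E. Ildiz, D. Papailiopoulos, and S. Oymak. Transformers as algorithms: Generalization and stability in in-context learning. In *ICML*, 2023.

[10] K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*, 24, 1996.

[11] N. Merhav and M. Feder. Universal prediction. *IEEE Transactions on Information Theory*, 44, 1998.

[12] M. Mohri, C. Sanford, J. Schneider, K. Vodrahalli, and Y. Wu. Next-token prediction and regret minimization, 2026. arXiv:2603.28499.

[13] P. A. Ortega et al. Shaking the foundations: Delusions in sequence models for interaction and control, 2021. arXiv:2110.10819.

[14] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

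[15] F. M. J. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Transactions on Information Theory*, 42, 1996.

[16] S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. In *ICLR*, 2022.

## A CONVENTIONS AND BASIC ESTIMATES

Logarithms are natural, and $\mathrm{kl}(p,q)$ is the divergence between two Bernoulli laws. Positive constants $C,c$ may change between occurrences. They depend only on $a,b,\gamma$ and, in lower bounds, on $A$.

For $F:\{0,1\}^n\to\mathbb R$ and $h\in\{0,1\}^{s-1}$, put

$$\nabla_sF(h)=\mathbb E_Q[F\mid h1]-\mathbb E_Q[F\mid h0].$$

Inside an expectation, $\nabla_sF$ is evaluated at $Y_{<s}$.

**Lemma A.1.** *Let $P$ be a law on $\{0,1\}^n$, and write $p_s=P(Y_s=1\mid Y_{<s})$ and $q_s=q(Y_{<s})$. Then*

$$\mathbb E_PF-\mathbb E_QF=\sum_{s\le n}\mathbb E_P[(p_s-q_s)\nabla_sF],\tag{A.1}$$

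$$|\mathbb E_PF-\mathbb E_QF|^2\le\tfrac12\,\mathrm{KL}(P\|Q^n)\sum_{s\le n}\mathbb E_P(\nabla_sF)^2.\tag{A.2}$$

*Proof.* On every history,

$$\mathbb E_Q[F\mid Y_{\le s}]-\mathbb E_Q[F\mid Y_{<s}]=(Y_s-q_s)\nabla_sF.$$

Summing and taking $P$-expectations gives (A.1). Pinsker's inequality and the chain rule give $2\sum_s\mathbb E_P(p_s-q_s)^2\le\mathrm{KL}(P\|Q^n)$. Cauchy–Schwarz then gives (A.2). □

Let $\bar Y=n^{-1}\sum_{t\le n}Y_t$. Under (2.3), Minkowski's inequality gives, for $\theta\in\Theta$,

$$\big(\mathbb E_{P_\theta}(\nabla_s\bar Y)^2\big)^{1/2}\le\frac1n\Big(1+A\sum_{u\le n}u^{-\gamma}\Big)\le Cn^{-\gamma}.\tag{A.3}$$

**Lemma A.2.** *Let $k\ge1$, $\theta\in[a,b]$, $S\sim\mathrm{Bin}(k,\theta)$, and $F=(S+1)/(k+2)$. Then*

$$\mathbb E\log F\ge\log\theta-\frac1k,\qquad \mathbb E\log(1-F)\ge\log(1-\theta)-\frac1k.$$

*Consequently $\mathbb E\,\mathrm{kl}(\theta,F)\le1/k$. The regret of Laplace's rule on $k$ demonstrations is at most $\frac12\log k+C$.*

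*Proof.* We have

$$\mathbb E\frac1{S+1}=\frac{1-(1-\theta)^{k+1}}{(k+1)\theta}.$$

Jensen's inequality gives $\mathbb E\log F\ge-\log\mathbb E(1/F)\ge\log\theta-1/k$. Exchanging zeros and ones gives the second inequality.

Laplace's rule assigns probability $\big[(k+1)\binom kS\big]^{-1}$ to a string with $S$ ones. Its regret is therefore $\log(k+1)$ minus the entropy of $S$. Every atom of $S$ has mass at most $C/\sqrt k$, so this entropy is at least $\frac12\log k-C$. □

## B PROOF OF THE LOWER BOUNDS

### B.1 EXPONENTS ABOVE ONE HALF

Apply (A.2) and (A.3) with $F=\bar Y$. For $\theta\in\{a,b\}$,

$$|\theta-\mathbb E_Q\bar Y|^2\le CR_n\,n^{1-2\gamma}.$$

One of the two left sides is at least $(b-a)^2/4$. This proves Theorem 2.2(iii).

### B.2 A BOUND OVER MANY WINDOWS

Assume $\gamma\le1/2$. Fix $K\ge2$ and $0<\eta\le(b-a)/2$. Divide time into consecutive windows with lengths

$$\ell_1=1,\qquad \ell_{i+1}=\big\lceil(K\ell_i)^{1/(2\gamma)}\big\rceil\ge2\ell_i.$$

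Let $J$ be the number of complete windows in $[1,n]$, and let $S_i$ count the ones in window $i$. Define

$$F_i=\frac{S_i+1}{\ell_i+2},\qquad \mu_i=\mathbb E_Q[F_i\mid\text{actions before window }i],\qquad \bar\mu=\frac1J\sum_{i\le J}\mu_i.$$

Let $P^+$ and $P^-$ be the mixtures of $P_\theta^n$ with $\theta$ uniform on $[b-\eta,b]$ and $[a,a+\eta]$, respectively. Put

$$X=\max_\pm\mathrm{KL}(P^\pm\|Q^n).$$

**Fading keeps the forecasts close.** By averaging, (2.3) also holds under $P^\pm$. Suppose $s$ lies in window $i$. Then $\nabla_s\mu_{i'}=0$ for $i'\le i$. For $i'>i$, the tower property gives

$$\nabla_s\mu_{i'}=\frac1{\ell_{i'}+2}\sum_{t\text{ in window }i'}\Delta_{s,t}.$$

The lags in this sum are distinct positive integers, so its $L^2(P^\pm)$ norm is at most $C\ell_{i'}^{-\gamma}$. Summing the geometric series bounds the norm of $\nabla_s\bar\mu$ by $C\ell_{i+1}^{-\gamma}/J$. Times after window $J-1$ contribute nothing. Hence

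$$\sum_s\mathbb E_{P^\pm}(\nabla_s\bar\mu)^2\le\frac C{J^2}\sum_{i<J}\ell_i\ell_{i+1}^{-2\gamma}\le\frac C{JK}.$$

Two applications of (A.2) give

$$\mathbb E_{P^+}\bar\mu-\mathbb E_{P^-}\bar\mu\le C\sqrt{\frac X{JK}}.\tag{B.1}$$

**Learning pushes the forecasts apart.** For positive $G$ with $\mathbb E_QG=1$, Jensen's inequality gives $\mathbb E_P\log G\le\mathrm{KL}(P\|Q^n)$. Take $G=\prod_{i\le J}F_i/\mu_i$, which has $Q$-mean one by successive conditioning. Lemma A.2, the bound $\sum_i1/\ell_i\le2$, and concavity of the logarithm yield

$$X\ge J\log(b-\eta)-2-J\log\mathbb E_{P^+}\bar\mu.$$

Using $G=\prod_{i\le J}(1-F_i)/(1-\mu_i)$ under $P^-$ similarly yields

$$X\ge J\log(1-a-\eta)-2-J\log(1-\mathbb E_{P^-}\bar\mu).$$

Exponentiate both inequalities, add them, and apply (B.1):

$$(1+b-a-2\eta)\,e^{-(X+2)/J}\le1+C\sqrt{\frac X{JK}}.$$

If $X\le J$, taking logarithms gives

$$X\ge J\big[\log(1+b-a)-2\eta-CK^{-1/2}\big]-2.\tag{B.2}$$

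If $X>J$, then (B.2) holds because $\log(1+b-a)<1$.

### B.3 ADDING THE COST OF LEARNING

Draw $\theta$ from the uniform prior whose mixture attains $X$. Then

$$R_n\ge\mathbb E\,\mathrm{KL}(P_\theta^n\|Q^n)=I(\theta;Y_{\le n})+X.$$

The prior has differential entropy $\log\eta$. Since $\mathbb E(\theta-\bar Y)^2\le1/(4n)$, the Gaussian maximum-entropy bound shows that the conditional differential entropy of $\theta$ is at most $\frac12\log(2\pi e/(4n))$. Thus

$$R_n\ge\tfrac12\log n+\log\eta+X-C.\tag{B.3}$$

For $\gamma<1/2$, put $\lambda=\log\log n$ and choose $\eta=1/\lambda$ and $K=\lambda^2$. The recursion for the lengths gives $\log\ell_i\le C(2\gamma)^{-i}\log K$. The first $i$ windows fit whenever $2\ell_i\le n$. Therefore

$$J\ge\frac{\lambda-O(\log\lambda)}{\log(1/(2\gamma))}.$$

The bracket in (B.2) is $\log(1+b-a)-O(1/\lambda)$, so $X\ge\kappa\lambda-O(\log\lambda)$. Substituting into (B.3) proves part (i).

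For $\gamma=1/2$, fix $\eta$ small and $K$ large enough that the bracket is positive. Since $\ell_{i+1}\le(K+1)\ell_i$, we have $J\ge c\log n$. This proves part (ii). □

## C THE MARKED-BLOCK CONSTRUCTION

### C.1 THE POLICY

Set

$$r=b-a,\qquad m=\frac b{1+r},\qquad \mathcal I(v)=[\,m-(1-m)v,\ m+mv\,].$$

The interval $\mathcal I(v)$ has length $v$, and $\mathcal I(r)=[a,b]$.

Times are divided in advance into *work* times and *test* times. The first $k_1$ actions are work actions and follow Laplace's rule. Round $j\ge1$ consists of $L_j$ test actions followed by $k_{j+1}-k_j$ work actions. Put $\eta_j=1/\log k_j$ and use these parameters.

| | $\gamma<1/2$ | $\gamma>1/2$ |
|---|---|---|
| Test length $L_j$ | $2\lceil k_j/\log k_j\rceil$ | $k_j$ |
| Mark strength $d_j$ | $(\log k_j)^2/\sqrt{k_j}$ | $k_j^{\gamma-1}$ |
| Probability $\rho_j$ of no mark | $1/(1+r+2\eta_j)$ | $0$ |
| Next count $k_{j+1}$ | $\lceil d_j^{-1/\gamma}\rceil$ | $2k_j$ |

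Choose $k_1$ even and large enough that $\mathcal I(r+2\eta_1)\subset(0,1)$ and, for all $j$,

$$k_{j+1}\ge2k_j,\qquad L_j\le k_j,\qquad d_j\le1/2.$$

Test times in round $j$ are then at most $3k_j$, and its work times are at most $2k_{j+1}$. Write $\tau_j=\exp(-L_jd_j^2/18)$. In both cases,

$$\frac1{L_jd_j}+\frac{\log k_j}{k_j}+d_j\mathbf 1_{\{\rho_j>0\}}\le Ck_{j+1}^{-\gamma},\qquad \tau_j\le Ck_{j+1}^{-3},\qquad \frac1{1-\rho_j}\le C.\tag{C.1}$$

We omit $j$ when describing one round.

**Test actions.** Let $x$ be the Laplace estimate computed from all $k$ earlier work actions. The test block is drawn from a mixture of two product laws.

- With weight $\rho$, it is *unmarked*, and every action has mean $x$.
- With weight $1-\rho$, it is *marked*, and its $i$th action has mean $x_i=(1-d)x+d\,\mathbf 1_{\{i\text{ even}\}}$.

The policy uses the conditional probabilities of this mixture, so it depends only on the visible history. Each of these probabilities is within $d$ of $x$.

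**Reading the mark.** Number the test actions $Y_1,\dots,Y_L$ locally, and put

$$Z=\frac2L\sum_{i\le L}(-1)^iY_i,\qquad z=\min\{1,\max\{0,\,2-3Z/d\}\}.$$

Changing one test action changes $z$ by at most $6/(Ld)$. The mean of $Z$ is zero under every i.i.d. law and $d$ under the marked law. By Hoeffding's inequality, $z=1$ with probability at least $1-\tau$ under every i.i.d. law, and $z=0$ with probability at least $1-\tau$ under the marked law. Hence

$$\big|\mathbb E_Q[z\mid\text{history before the round}]-\rho\big|\le\tau.\tag{C.2}$$

**Work actions.** Let $g(x)=x-m$ on $\mathcal I(r+\eta)$, let $g=0$ outside $\mathcal I(r+2\eta)$, and interpolate linearly between them. This function is $(1/\eta)$-Lipschitz. The first work action of the round equals $1$ with probability

$$w=m+\frac{z-\rho}{1-\rho}\,g(x).\tag{C.3}$$

After the $i$th work action overall, with value $Y$, update the probability by $q\leftarrow q+(Y-q)/(i+2)$.

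These probabilities are valid. The range of $g$ is $[-(1-m)(r+\eta),\,m(r+\eta)]$, and $w$ is affine in $z$. At $z=1$, it lies in $\mathcal I(r+\eta)$. At $z=0$, the inequality $\rho/(1-\rho)\le1/(r+2\eta)$ gives

$$w\ge\frac{m\eta}{r+2\eta},\qquad 1-w\ge\frac{(1-m)\eta}{r+2\eta}.$$

Each later work probability is a convex combination of $w$ and the round's earlier work actions. The weight of $w$ is at least $k_j/k_{j+1}$, and each action has weight at most $1/k_j$. Test probabilities lie in $[x/2,(1+x)/2]$. Thus, throughout round $j$,

$$c/k_{j+1}\le q\le1-c/k_{j+1}.\tag{C.4}$$

### C.2 DIRECT INFLUENCE

Times $t\le k_1$ affect only the constants. Let $t$ lie in round $j$, and change one earlier action while fixing all others. This changes $x$ by at most $1/k$.

At a test time, $q$ changes by at most $1/k$ if $\rho=0$, and by at most $1/k+2d$ otherwise. At a work time, the change is at most:

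- $1/k$ for a work action in the same round;
- $C/(Ld)$ for a test action in the same round;
- $C/(\eta k)$ for any action before the round.

By (C.1), all these quantities are at most $Ck_{j+1}^{-\gamma}$. Therefore $|D_{s,t}(h)|\le Ct^{-\gamma}$.

### C.3 TOTAL INFLUENCE

**Influence on work actions.** Let $t$ be a work time in round $j$. Within this round, the work probabilities form a $Q$-martingale starting at $w$. There are three cases.

If $s$ precedes the round, then (C.2) and (C.3) show that $Y_t$ has mean $m+O(\tau)$ given any history up to the start of the round. The tower property gives $|\Delta_{s,t}|\le C\tau$.

If $s$ is the $i$th work time overall and belongs to the round, then $\Delta_{s,t}=1/(i+2)\le1/k$.

If $s$ is the $i$th test time of the round, then

$$\Delta_{s,t}(h)=\frac{g(x)}{1-\rho}\big(\mathbb E_Q[z\mid h1]-\mathbb E_Q[z\mid h0]\big).$$

We may assume $g(x)\ne0$, so $x$ and $x_i$ lie in a fixed compact subinterval of $(0,1)$. Write

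$$\mathbb E_Q[z\mid hy]=\pi_yU_y+(1-\pi_y)U_y'.$$

Here $\pi_y$ is the posterior weight of the unmarked law, and $U_y,U_y'\in[0,1]$ are the conditional means under the two product laws. Independence gives

$$|U_1-U_0|,\ |U_1'-U_0'|\le6/(Ld).$$

If $\rho=0$, both posterior weights vanish. Otherwise their log odds differ by $|\operatorname{logit}x-\operatorname{logit}x_i|\le Cd$, so $|\pi_1-\pi_0|\le Cd$.

In each case, (C.1) gives $|\Delta_{s,t}(h)|\le Ct^{-\gamma}$.

**Influence on test actions.** Let $t$ be a test time in round $j$. The estimate $x$ is affine in the $k$ earlier work actions. The bound just proved gives

$$|\nabla_sx|\le\frac1k\Big(1+C\sum_{u\le k}u^{-\gamma}\Big)\le Ck^{-\gamma}.\tag{C.5}$$

If $\rho=0$, the probability at time $t$ is $(1-d)x$ plus a constant, so $|\Delta_{s,t}|\le|\nabla_sx|$. Otherwise it is within $d$ of $x$, so $|\Delta_{s,t}|\le|\nabla_sx|+2d$. Since $t\le3k$, we again have $|\Delta_{s,t}(h)|\le Ct^{-\gamma}$.

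The same bound for $M_{s,t}=\Delta_{s,t}-D_{s,t}$ follows.

### C.4 REGRET

Fix $\theta\in[a,b]$ and take expectations under $P_\theta$. By the chain rule,

$$\mathrm{KL}(P_\theta^n\|Q^n)=\sum_{t\le n}\mathbb E\,\mathrm{kl}(\theta,q(Y_{<t})).$$

The terms are nonnegative, so we may complete an unfinished test block.

**Work times.** Call round $j$ *good* if $x\in\mathcal I(r+\eta_j)$ and $z=1$. By Hoeffding's inequality, it fails to be good with probability at most

$$Ce^{-ck_j\eta_j^2}+\tau_j\le Ck_{j+1}^{-3}.$$

In a good round, $w=x$, so the policy follows Laplace's rule on the subsequence of work actions. By (C.4), all rounds that are not good together contribute at most $C\sum_jk_{j+1}^{-2}\log k_{j+1}=O(1)$. Lemma A.2 therefore bounds the work contribution by $\frac12\log n+O(1)$.

**Test times for $\gamma<1/2$.** The law of the test block is at least $\rho_jP_x^{L_j}$ pointwise. By Lemma A.2, the block contributes at most

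$$\log\frac1{\rho_j}+\frac{L_j}{k_j}\le\log(1+b-a)+\frac C{\log k_j}.\tag{C.6}$$

The schedule satisfies

$$\log k_{j+1}\ge\frac{\log k_j}{2\gamma}\Big(1-\frac{4\log\log k_j}{\log k_j}\Big).$$

Since $k_j\to\infty$, the sequence $\log k_j$ eventually grows at least geometrically. The error terms in (C.6) are therefore summable. The product of the factors in parentheses also converges to a positive number, which gives $\log k_j\ge c(2\gamma)^{-j}$.

At most $\log\log n/\log(1/(2\gamma))+O(1)$ rounds thus begin by time $n$. Summing (C.6) proves Theorem 2.3(i).

**Test times for $\gamma>1/2$.** When $x\in\mathcal I(r+\eta)$,

$$\mathrm{kl}(\theta,x_i)\le C(\theta-x_i)^2\le C\big((\theta-x)^2+d^2\big).$$

The complementary events contribute $O(1)$ in total, as above. Since $\mathbb E(\theta-x)^2\le C/k$, test block $j$ contributes at most $C(1+k_jd_j^2)\le Ck_j^{2\gamma-1}$ on the main event. Summing over the doubling schedule proves Theorem 2.3(iii). □

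## D THE CRITICAL EXPONENT

Let $\gamma=1/2$. Take $k_{j+1}=2k_j$ and $\rho_j=1/(1+r+2\eta_j)$. Keep the definitions of $\eta_j$, $x$, $g$, and the work actions from Appendix C. We replace the test block and its readout $z$.

### D.1 AN ADAPTIVE TEST

The block consists of $3k$ pairs of actions. Put $\varepsilon=k^{-1/2}\le1/2$ and $\bar\xi=\max\{x,1-x\}^2$. Maintain two numbers, initially $B=0$ and $H=\rho$. For each pair, do the following.

1. Choose the largest $v\ge0$ satisfying
$$v\le\tfrac12,\qquad vH\le\varepsilon,\qquad B+\frac H{1-v\bar\xi}\le1.$$
2. Draw $(y,y')$ with probability $P_x^2(y,y')(1-v\xi)$, where $\xi=(y-x)(y'-x)$.
3. Replace $H$ by $H/(1-v\xi)$.
4. If the second constraint in step 1 was an equality, transfer $1/k$ from $H$ to $B$.

Let $z$ be the final value of $B+H$.

Step 2 defines a positive probability law whose two marginals have mean $x$. Since $\xi\le\bar\xi$, the sum $B+H$ never exceeds one.

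Suppose a transfer occurs, and write $H$ and $H'$ for the values before and after step 3. Then $H\ge2\varepsilon$ and $H'\ge2H/3\ge2/k$. The transfer therefore leaves a positive value, and it lowers $\log H'$ by at most

$$\frac2{kH'}\le\frac{3\varepsilon^2}H=3\varepsilon v.\tag{D.1}$$

In particular, $z\in(0,1]$, so the work probabilities still satisfy (C.4).

### D.2 INFLUENCE

Under the law in step 2, $1/(1-v\xi)$ has mean one. Thus $B+H$ is a $Q$-martingale across pairs, with increments at most $2\varepsilon$ in absolute value. Hence (C.2) holds with $\tau=0$, and $|\nabla_sz|\le4\varepsilon$ for each test time $s$ of the round. The three cases in Appendix C.3 give $|\Delta_{s,t}|\le Ct^{-1/2}$ at work times $t$.

A test action has mean $x$ given the history before its pair. Its time is at most $13k$, so (C.5) gives the same bound unless $s$ and $t$ belong to one pair. In that case $t-s=1$. The policy is therefore $\frac12$-fading on every history.

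### D.3 REGRET

Work under $P_\theta$, conditionally on the history before the test. Let

$$V=\sum_iv_i^2,\qquad \Lambda=-\sum_i\log(1-v_i\xi_i).$$

The variable $\Lambda$ is the log likelihood ratio of $P_x^{6k}$ to the test law. Since the final $H$ is at most one, (D.1) and Cauchy–Schwarz give

$$\Lambda\le\log(1/\rho)+3\varepsilon\sum_iv_i\le C+3\sqrt{3V}.\tag{D.2}$$

For a fresh pair, $\mathbb E\xi=(\theta-x)^2\ge0$ and $\mathbb E\xi^2\ge\theta^2(1-\theta)^2$. Also, $\sqrt{1-u}\le1-u/2-u^2/16$ for $|u|\le1/2$. So there is $\nu>0$, depending only on $a,b$, with

$$\mathbb E\big[\sqrt{1-v_i\xi_i}\,\big|\,\text{earlier pairs}\big]\le e^{-\nu v_i^2}.$$

Successive conditioning gives $\mathbb Ee^{\nu V-\Lambda/2}\le1$. By (D.2), $\Lambda\le C+\nu V$. Therefore

$$\mathbb Ee^{\nu V/2}\le C,\qquad \mathbb E\Lambda\le C.\tag{D.3}$$

Averaging over the earlier history and using Lemma A.2, the test block contributes $6k\,\mathbb E\,\mathrm{kl}(\theta,x)+\mathbb E\Lambda\le C$ to the regret.

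It remains to bound the probability that $z\ne1$. At every pair, one of the three constraints is an equality. The second is an equality at most $k$ times, because $B\le1$. Hence the first or the third is an equality at least $k$ times.

In the first case $V\ge k/4$, which has probability at most $Ce^{-ck}$ by (D.3). Whenever the third constraint is an equality, the outcome $\xi=\bar\xi$ makes $B+H=1$. This outcome has conditional probability at least $\min\{a,1-b\}^2$. After it occurs, $v=0$ and the sum remains one. Thus $\Pr(z\ne1)\le Ce^{-ck}$.

The work contribution is now $\frac12\log n+O(1)$, as in Appendix C.4. There are $O(\log n)$ test blocks, which proves Theorem 2.3(ii). □

## E PROOF OF THE NOISELESS THEOREM

**Lower bound.** Apply (A.1) with $P=P_0^n$ and $F=\bar Y$. By (A.3) and $q\le-\log(1-q)$,

$$\mathbb E_Q\bar Y\le Cn^{-\gamma}\sum_{s\le n}q(0^{s-1})\le Cn^{-\gamma}R_n.$$

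Using $P_1^n$ similarly gives $1-\mathbb E_Q\bar Y\le Cn^{-\gamma}R_n$. Adding the two inequalities proves $R_n\ge cn^\gamma$.

**Upper bound.** At time $2^j$, for each $j\ge0$, reset the probability to $q=1/2$. Until the next reset, update it by

$$q\leftarrow q+\varepsilon_j(Y-q),\qquad \varepsilon_j=2^{-\gamma(j+1)}.$$

All three effects vanish across a reset. For $2^j\le s<t<2^{j+1}$, the martingale property gives $\Delta_{s,t}=\varepsilon_j\le t^{-\gamma}$, while $D_{s,t}=\varepsilon_j(1-\varepsilon_j)^{t-s-1}$. Hence $|D_{s,t}|+|M_{s,t}|\le t^{-\gamma}$.

On either constant sequence, the loss between these resets is at most

$$\sum_{i\ge0}-\log\Big(1-\tfrac12(1-\varepsilon_j)^i\Big)\le\sum_{i\ge0}(1-\varepsilon_j)^i=\frac1{\varepsilon_j}.$$

Summing over $2^j\le n$ gives $R_n=O(n^\gamma)$. □
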